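# Normal Alignment in One Dimension: A Short Proof of Its Success Probability on Hard-Label Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In September 2026, Tang *et al.* introduced *Normal Alignment*, which recovers neuron signs in a hard-label ReLU network from the two decision-facet normals at a dual point. Their main result gives the exact probability that one vote is correct in a Gaussian model, and shows that it exceeds $1/2$. Their analysis consists of three separate computations and quotes the quadrant identity for correlated Gaussians.

We prove the same result by one short argument. The two normals lie on a line parallel to the projected target weight, and the vote is correct exactly when a single ratio is greater than $-1/2$. This ratio is a multiple of the tangent of a uniform angle, which gives the formula. The argument also shows that, at a fixed dual point of an actual network, the advantage persists when only the outgoing weights of the target neuron are random.

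**Keywords:** Model extraction · ReLU networks · Hard-label setting · Sign recovery

## 1 Introduction

Cryptanalytic extraction reconstructs the parameters of a neural network from queries. At CRYPTO 2020, Carlini, Jagielski, and Mironov [4] showed how to obtain each neuron of a ReLU network up to a nonzero scalar. The result is called its *signature*. In general, they found the *signs* of these scalars by exhaustive search. At EUROCRYPT 2024, Canales-Martínez *et al.* [1] replaced that search with a statistical test, *Neuron Wiggle*, and a linear-algebraic one, *SOE* (system of equations). Both need the raw outputs.

**Hard-label extraction.** At ASIACRYPT 2024, Chen *et al.* [5] studied an attacker who sees only the winning class. At EUROCRYPT 2025, Carlini *et al.* [3] gave a polynomial-time attack in this setting. It is built on *dual points*, where the decision boundary meets the activation boundary of a neuron. In 2026, Tang *et al.* [11] proposed *Normal Alignment*: of the two facets at a dual point, the one whose projected normal is better aligned with the signature is voted active. Ito, Miura, and Todo [8] use the same statistic in their $\Gamma$-weighted cosine method.

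**Existing Analyses and Their Limitations.** Ito *et al.* describe this statistic by approximate normal laws under an isotropy assumption [8, Model 1]. The only exact analysis we know is that of Tang *et al.* [11, Props. 1, 2, and 4]. It passes from independent Gaussians to a correlated pair, and then needs a quoted identity to handle the correlation.

**Our Contributions.** We give a simpler proof of the result of [11], with the same conclusions under the same hypotheses.

1. **One Reduction for All Three Statements.** The expected length gap, the success probability, and the equivalence of length and alignment all follow from the coordinate of the normals along the target weight.
2. **No Correlated Gaussians.** The success event is $R>-1/2$ for a symmetric random variable $R$. This explains the advantage over guessing, and its value is the length of an interval of angles divided by $\pi$.
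3. **An Extension to Actual Networks.** The same reduction proves a strict advantage without modeling the later layers by independent Gaussian coefficients (Sect. 4.2).

The whole proof of the main result is in Sect. 4.1. For completeness, Sect. 5 proves the conditional guarantee for *eSOE+Alignment* [11, Prop. 6]. The algorithms are unchanged, so we report no new experiments.

## 2 Preliminaries

- $A_i$: the $i$-th row of a matrix $A$. Other vectors are columns.
- $A^+$: the pseudoinverse of $A$.
- $\mathbb Ru$: the line spanned by a nonzero vector $u$.
- Neuron $(k,j)$: neuron $j$ of layer $k$.

### 2.1 Notations and Definitions

The network alternates affine maps with coordinatewise ReLUs, and its last affine map outputs the logits. A hidden neuron is *active*, *inactive*, or *critical* when its preactivation is positive, negative, or zero. Fix a hidden layer $k$, with input $x^{(k)}$ and preactivations $Ax^{(k)}+\beta$.

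On a region of constant activation states, the layers before and after layer $k$ act as affine maps. Call their linear parts $F$ and $G$. Let $\mathcal D_{ab}$ be logit $a$ minus logit $b$, and let $c=(G_a-G_b)^\top$ be the vector of *suffix coefficients*. By the chain rule,
$$\nabla\mathcal D_{ab}=F^\top\sum_{i\text{ active}}c_iA_i^\top. \tag{1}$$

**Definition 1 (Transition and dual points).** A *transition point* for classes $a,b$ is an input at which logits $a$ and $b$ are equal and exceed all others. It is a *dual point* of neuron $(k,j)$ if this neuron, and no other, is critical there.

**Definition 2 (Projected normals).** Let $P=(F^\top)^+F^\top$ be the orthogonal projector onto the column space of $F$, and put $u_i=PA_i^\top$. The *projected normal* of a region is
$$(F^\top)^+\nabla\mathcal D_{ab}=\sum_{i\text{ active}}c_iu_i.$$

The two regions at a dual point of neuron $(k,j)$ share $F$ and $c$. Write $u=u_j$, and let $\mathbb S$ be the set of the other active neurons of layer $k$. The projected normals on the inactive and active sides are, respectively,
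$$g'=\sum_{i\in\mathbb S}c_iu_i,\qquad g=g'+c_ju. \tag{2}$$

### 2.2 Extraction Goal and Assumptions

We work in the setting of [11].

- **Known prefix and signatures.** The attacker knows the layers before $k$. The attacker also knows $(\widehat A_i,\widehat\beta_i)$, where $(A_i,\beta_i)=\lambda_i(\widehat A_i,\widehat\beta_i)$ with unknown $\lambda_i\ne0$. The goal is to find each $\operatorname{sign}\lambda_i$.
- **Known normal directions.** Label queries reveal the direction of $\nabla\mathcal D_{ab}$ on a decision facet [3, 5], and hence the direction of the projected normal. They do not reveal its length.
- **Exact arithmetic.** All computations are over the reals.

**Definition 3 (Normal Alignment [11]).** The *alignment* of a nonzero projected normal $v$ is $\operatorname{al}(v)=|\langle v/\|v\|,\widehat A_j^\top\rangle|$. The side with larger alignment is voted active. Thus the vote is *correct* when $\operatorname{al}(g)>\operatorname{al}(g')$.

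Since $Pv=v$, we have $\langle v,\widehat A_j^\top\rangle=\langle v,u\rangle/\lambda_j$. For $u\neq0$, the vote therefore picks the normal that makes the smaller angle with the line $\mathbb Ru$.

## 3 The Existing Proof and Its Limitations

Tang *et al.* treat their three statements separately, as Table 1 summarizes. The longest step is the probability. They factor $\|g\|^2-\|g'\|^2$ as a product $Z_1Z_2$, show that the pair is jointly Gaussian, and compute its correlation $\kappa$. They then apply the identity
$$\Pr[Z_1>0,Z_2>0]=\tfrac14+\tfrac1{2\pi}\arcsin\kappa,$$
which is due to Sheppard [10]. The correlation is created by the factorization and can be avoided.

**Table 1.** Ingredients of the two proofs.

| Statement | Proof in [11] | Proof in Sect. 4.1 |
|---|---|---|
| Length and alignment agree | Orthogonal decomposition, identity for a difference of squared cosines | Same decomposition, monotonicity |
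| Expected gap | Frobenius-norm identity, expansion of a double sum | Variances add |
| Success probability | Factorization, joint Gaussianity, variances, covariance, correlation, quadrant identity | One ratio, one uniform angle |

**Origin of the ideas.** The decomposition along $u$ appears in the proof of [11, Prop. 4], where it serves only the equivalence. The comparison of $|\text{noise}+\text{signal}|$ with $|\text{noise}|$, which fails only when the noise opposes the signal and is large enough, underlies *Neuron Wiggle* [1]. The uniform-angle argument is classical. It is the usual reason why a ratio of independent centered Gaussians is Cauchy, and it also gives Sheppard's identity and the analysis of hyperplane rounding [6]. Our contribution is to make the decomposition first and then take a ratio, so that nothing else is needed.

## 4 Analysis of *Normal Alignment* via a Single Ratio

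### 4.1 Single-Point Success Probability

**Proposition 1 (Main result of [11]).** *Let $g,g'$ be as in Eq. (2), with $u\ne0$, and put $\tau=\sum_{i\in\mathbb S}\langle u_i,u\rangle^2$.*

*(a) If $g'\notin\mathbb Ru$, then $\operatorname{al}(g)>\operatorname{al}(g')$ if and only if $\|g\|>\|g'\|$.*

*(b) Fix $\mathbb S$ and the $u_i$, and let the $c_i$ be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Then $\mathbb E\big[\|g\|^2-\|g'\|^2\big]=\sigma^2\|u\|^2$, and*
$$\Pr\big[\|g\|>\|g'\|\big]=\frac12+\frac1\pi\arcsin\frac{\|u\|^2}{\sqrt{\|u\|^4+4\tau}}>\frac12. \tag{3}$$

*(c) In the model of (b), if $u_i\notin\mathbb Ru$ for some $i\in\mathbb S$, then the vote is correct with probability (3).*

*Proof.* Split off the component along $u$:
$$g'=Xu+h,\qquad g=(X+c_j)u+h,\qquad h\perp u,\qquad X=\sum_{i\in\mathbb S}c_i\frac{\langle u_i,u\rangle}{\|u\|^2}.$$
The vector $tu+h$ has squared length $t^2\|u\|^2+\|h\|^2$. If $h\ne0$, its angle with $\mathbb Ru$ has cotangent $|t|\,\|u\|/\|h\|$. Both quantities increase strictly with $|t|$. So the length comparison, and for $h\neq0$ also the alignment comparison, is equivalent to
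$$|X+c_j|>|X|. \tag{4}$$
This proves (a).

In (b), since $j\notin\mathbb S$, the pair $(c_j,X)$ is distributed as $\sigma(\xi,\rho\eta)$, where $\xi,\eta$ are independent standard Gaussians and $\rho=\sqrt\tau/\|u\|^2$. Variances add, so the expected gap is $\|u\|^2\,\mathbb E[(X+c_j)^2-X^2]=\sigma^2\|u\|^2$.

Divide Eq. (4) by $|c_j|$, which is almost surely nonzero. With $R=X/c_j$, it becomes $|R+1|>|R|$, that is,
$$R>-\tfrac12.$$
Now $R$ is distributed as $\rho\,\eta/\xi=\rho\tan\varphi$, where $\varphi$ is the inclination of the line through the origin and $(\xi,\eta)$. The density of $(\xi,\eta)$ is rotation invariant, so $\varphi$ is uniform on $(-\pi/2,\pi/2)$. The inequality $\rho\tan\varphi>-1/2$ says that $\varphi>-\varphi_0$, where
$$\varphi_0=\arctan\frac{\|u\|^2}{2\sqrt\tau}=\arcsin\frac{\|u\|^2}{\sqrt{\|u\|^4+4\tau}}>0$$
and the arctangent is read as $\pi/2$ when $\tau=0$. This event has probability $(\pi/2+\varphi_0)/\pi$, which is Eq. (3).

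In (c), the vectors $c$ with $g'\in\mathbb Ru$ form a proper subspace, so (a) applies almost surely. $\square$

**Correspondence with [11].** Part (a) is their Prop. 4, whose four nondegeneracy conditions together say that $u\ne0$ and $g'\notin\mathbb Ru$. Part (b) is their Props. 1 and 2. Their proof of Eq. (3) also assumes $u\ne0$, and for $u=0$ the expectation formula is trivial because $g=g'$. The probability decreases with $\tau$, which is their Prop. 3.

Part (c) is their conclusion for the hard-label vote, with the nondegeneracy condition stated in terms of the fixed vectors. This condition cannot be dropped: without it, both normals lie on $\mathbb Ru$, and their alignments tie whenever they are defined.

### 4.2 The Advantage in an Actual Network

Proposition 1(b) treats $c$ as a Gaussian vector that is independent of the dual point. In a network, $c$ comes from a product of weight and activation matrices, and the dual points depend on the same weights. Eq. (4) still gives an advantage, because the outgoing weights of the target neuron influence only $c_j$.

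**Proposition 2.** *Let $v$ be the vector of outgoing weights of neuron $(k,j)$, and fix all other parameters. The set of dual points of this neuron does not depend on $v$, and neither do $u$, $g'$, and $X$ at any of them.*

*Fix such a point with $u\ne0$ and $g'\notin\mathbb Ru$. Let the entries of $v$ be independent centered Gaussians of positive variance, as in Kaiming initialization [7]. Then the vote is correct with probability*
$$\tfrac12+\Pr\big[c_j>2|X|\big]>\tfrac12.$$

*Proof.* The target's preactivation does not involve $v$. Where it vanishes, the target outputs zero, so no preactivation or logit depends on $v$. Hence the dual points do not depend on $v$, and neither do the activation states at them or the vectors $u_i$.

Let $w$ be the gradient of $\mathcal D_{ab}$ with respect to the output of the affine map of layer $k+1$. It is determined by those states and by the weights after layer $k+1$. Each $c_i$ is the inner product of $w$ with the outgoing weights of neuron $(k,i)$. Thus the $c_i$ with $i\ne j$ are fixed, and so are $g'$ and $X$.

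Since $g'\ne0$, we have $w\ne0$. So $c_j=\langle v,w\rangle$ is a centered Gaussian of positive variance. Eq. (4) holds exactly when $c_j$ lies outside the closed interval with endpoints $0$ and $-2X$. By the symmetry of $c_j$, this has the stated probability. $\square$

The dual point in Proposition 2 must be chosen independently of $v$. Moreover, votes at different points share $v$ and need not be independent. Like the result of [11], our statements concern one vote and give no error bound for the majority.

## 5 *eSOE+Alignment*: From Reliable Votes to All Signs

At EUROCRYPT 2026, Liu *et al.* [9] used confident votes to delete unknowns from the *SOE* system. Tang *et al.* carried this idea over to the hard-label *SOE* of [2]. The argument below follows their derivation and writes out the last step.

Let $x_1,\dots,x_T$ be transition points for the same classes $a,b$, at which no neuron is critical. Assume that they have the same activation states in layer $k$ and in all later layers, so that they share $c$. Let $F_t$ be the prefix matrix at $x_t$, and let $n_t=\nabla\mathcal D_{ab}(x_t)/\|\nabla\mathcal D_{ab}(x_t)\|$ be the unit facet normal there.

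Let $\mathbb K$ be the set of neurons of layer $k$ that the votes declare inactive at these points, and let $\mathbb U$ be its complement. Form a matrix $M$ by stacking the blocks
$$(\mathrm{Id}-n_tn_t^\top)(\widehat AF_t)^\top,\qquad t=1,\dots,T,$$
and keeping the columns indexed by $\mathbb U$.

**Proposition 3 ([11, Prop. 6]).** *Suppose that all neurons in $\mathbb K$ are inactive, that $c_i\ne0$ for every active $i$, and that $\operatorname{rank}M=|\mathbb U|-1$. Then $\ker M$ is a line, and all signs of layer $k$ can be computed in time polynomial in $T$ and the size of the network.*

*Proof.* Put $z_i=\lambda_ic_i$ for active $i$, and $z_i=0$ otherwise. The support of $z$ is exactly the active set, which lies in $\mathbb U$. By Eq. (1), $(\widehat AF_t)^\top z$ is a nonzero multiple of $n_t$. Hence the restriction of $z$ to $\mathbb U$ is a nonzero vector in $\ker M$, and it spans the kernel by the rank assumption. Gaussian elimination therefore finds the active set.

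At $x_1$, the preactivation of neuron $i$ is $\lambda_i\widehat y_i$, where $\widehat y_i=\widehat A_ix_1^{(k)}+\widehat\beta_i$ is known and nonzero. So $\operatorname{sign}\lambda_i$ equals $\operatorname{sign}\widehat y_i$ if $i$ is active, and $-\operatorname{sign}\widehat y_i$ otherwise. $\square$

## 6 Conclusion

A *Normal Alignment* vote compares two numbers, $|X+c_j|$ and $|X|$. In the Gaussian model, it is correct when the symmetric ratio $X/c_j$ exceeds $-1/2$, and one uniform angle gives the formula of Tang *et al.* The same comparison yields a strict advantage at a fixed dual point of an actual network with Gaussian outgoing weights. A guarantee for the majority vote would also require control of the dependence between dual points.
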